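\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PROB}{\mathbb{P}}
\newcommand{\coef}[1]{\bigl\langle #1\bigr\rangle}

\begin{document}
\title{A Short Proof of the Likelihood Recurrences for
Phylogenetic Birth-And-Death Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a phylogenetic birth-and-death model, the size of a gene family changes
along a tree by gain, loss and duplication, and is observed only at the
leaves. Cs\H{u}r\"os and Mikl\'os (2009) computed the likelihood of such an
observation exactly, by recurrences that add only nonnegative terms. This note
gives a short proof of their recurrences and of their running time bound. Each
likelihood and auxiliary value is identified as one coefficient in a product of
generating functions, after which the main recurrence is an instance of the
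binomial theorem. A single argument covers all node degrees and all
edge-specific rates, including zero gain or duplication.
\end{abstract}

The results proved here are Theorems~5 and~7 of Cs\H{u}r\"os and
Mikl\'os~\cite{CM09}. The idea of conditioning on surviving genes goes back to
their paper~\cite{CM05}, whose recurrence involves subtractions. The proof
in~\cite{CM09} obtains each recurrence by a separate conditioning argument,
using survival indicators for every individual and lineage, exchangeability, and
a sum over subsets of individuals. Cs\H{u}r\"os~\cite{Cs21} later simplified the
method by means of closed-form transition probabilities and an additional hidden
variable on every edge, treating binary nodes, multifurcations and the
no-duplication model in turn. The proof below conditions only once
(Lemma~\ref{lm:coef}) and then derives the recurrences by algebra.

The rules used for generating functions of branching processes are
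classical~\cite{Harris}. Such functions have served before for exact inference
with unbounded hidden counts~\cite{WS16,WSS17} and in gene family
models~\cite{ZV21}. The substitution~\eqref{eq:thin} already appears
in~\cite[Lemma~8]{CM09}. The contribution of this note is the derivation from
the coefficient formulas~\eqref{eq:coef} and~\eqref{eq:AB}. No result
of~\cite{CM05,CM09,Cs21} is assumed.

\section{Introduction}
Let $T$ be a finite tree with root $\rho$ and at least one edge, and let $T_x$
be the subtree rooted at node $x$. A {\em phylogenetic birth-and-death model}
places a random population of $\xi(x)$ individuals at each node $x$. The
distribution of $\xi(\rho)$ is arbitrary. Every edge $xy$ receives its own copy
of the population at $x$, and the copies evolve independently. On the edge, for
a time $\tau>0$, each individual is lost at rate $\mu>0$ and duplicates at rate
$\lambda\ge0$, while new individuals are gained at rate $\kappa\ge0$. All four
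parameters may depend on the edge. The task is to find the probability of given
population sizes at the leaves.

The population at $y$ splits into independent groups. The descendants of one
individual at $x$ form an {\em inparalog group}, and the individuals with no
ancestor at $x$ form the {\em xenolog group}. By the classical solution of the
linear birth-and-death process~\cite{Kendall,KM}, the two kinds of group sizes
have the respective probability generating functions
\begin{equation}\label{eq:gh}
g_y(v)=1-(1-p)\frac{1-v}{1-qv},
\qquad
h_y(v)=\begin{cases}
\Bigl(\dfrac{1-q}{1-qv}\Bigr)^{\theta} & \text{if $\lambda>0$,}\\[2ex]
e^{-r(1-v)} & \text{if $\lambda=0$.}
\end{cases}
\end{equation}
Here $p=\mu\beta\in(0,1)$, $q=\lambda\beta\in[0,1)$, $r=\kappa\beta$ and
$\theta=\kappa/\lambda$, where
\[
\beta=\frac{1-e^{-(\mu-\lambda)\tau}}{\mu-\lambda e^{-(\mu-\lambda)\tau}}
\quad\text{if $\lambda\ne\mu$,}
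\qquad
\beta=\frac{\tau}{1+\mu\tau}\quad\text{if $\lambda=\mu$.}
\]
Thus $g_y$ is shifted geometric, and $h_y$ is negative binomial or Poisson.

\section{Surviving individuals}
An individual at $x$ {\em survives} if it has a descendant at some leaf of
$T_x$; an individual at a leaf counts as its own descendant. Write $D_x$ for the
probability of not surviving, and $\Xi(x)$ for the number of survivors at $x$.

For an edge $xy$, let $G_y(v)$ and $H_y(v)$ be the generating functions for the
number of survivors in an inparalog group and in the xenolog group at $y$.
Starting from $s$ individuals at $x$, let $w^*_y[m|s]$ be the probability that
$\Xi(y)=m$ and each of the $s$ inparalog groups contains a survivor. The
following lemma gives the values of these quantities.

\begin{lemma}\label{lm:edge}
\begin{enumerate}
\item[(i)] We have
\begin{equation}\label{eq:thin}
G_y(v)=g_y\bigl(D_y+(1-D_y)v\bigr),\qquad
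H_y(v)=h_y\bigl(D_y+(1-D_y)v\bigr).
\end{equation}
These functions are again of the form~\eqref{eq:gh}, with the same $\theta$ and
with
\[
p'=1-\frac{(1-p)(1-D_y)}{1-qD_y},\qquad
q'=\frac{q(1-D_y)}{1-qD_y},\qquad r'=r(1-D_y).
\]
\item[(ii)] For every $s\ge0$,
\begin{equation}\label{eq:W}
\sum_{m\ge0}w^*_y[m|s]\,v^m=H_y(v)\bigl(G_y(v)-G_y(0)\bigr)^s.
\end{equation}
In particular, $w^*_y[m|0]$ is the coefficient of $v^m$ in $H_y$. Moreover,
$w^*_y[m|s]=0$ for $m<s$, and for $m\ge s\ge1$,
\begin{equation}\label{eq:w}
w^*_y[m|s]=q'\,w^*_y[m-1|s]+(1-p')(1-q')\,w^*_y[m-1|s-1].
\end{equation}
\item[(iii)] At a leaf, $D_x=0$. At an inner node, $D_x=\prod_y G_y(0)<1$, where
$y$ runs over the children of $x$.
\end{enumerate}
\end{lemma}

\section{Conditional likelihoods}
Fix a {\em profile} $\Phi$, which assigns a count $\Phi(\ell)\ge0$ to every
leaf $\ell$. Let $M_x$ be the sum of the counts in $T_x$, and put $M=M_\rho$.
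The {\em conditional survival likelihoods} are
\[
L_x[n]=\PROB\bigl\{\xi(\ell)=\Phi(\ell)\text{ for all leaves $\ell$ of $T_x$}
\bigm|\Xi(x)=n\bigr\}.
\]
The proof of Lemma~\ref{lm:coef} shows that starting $T_x$ from any fixed
population size $\xi(x)\ge n$ gives the same value. That value also defines
$L_x[n]$ when $\PROB\{\Xi(x)=n\}=0$.

\begin{theorem}[{\cite[Theorem 5]{CM09}}]\label{tm:main}
At every node $x$, $L_x[n]=0$ for $n>M_x$. At a leaf, $L_x[n]$ is $1$ if
$n=\Phi(x)$ and $0$ otherwise.

At a node $x$ with children $x_1,\dots,x_c$, put
\[
\pi_i=G_{x_i}(0),\qquad D[i]=\pi_1\dotsm\pi_i,\qquad
M[i]=M_{x_1}+\dots+M_{x_i},
\]
with $D[0]=1$ and $M[0]=0$. For $1\le i\le c$, $0\le t\le M[i-1]$ and
$0\le s\le M_{x_i}$, define
\begin{subequations}\label{eq:B}
\begin{align}
B_{i;0,s}&=\sum_{m=0}^{M_{x_i}}w^*_{x_i}[m|s]\,L_{x_i}[m],\label{eq:B0}\\
B_{i;t,s}&=\pi_iB_{i;t-1,s} &&\{t>0,\ s=M_{x_i}\},\label{eq:Btop}\\
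B_{i;t,s}&=B_{i;t-1,s+1}+\pi_iB_{i;t-1,s} &&\{t>0,\ s<M_{x_i}\}.\label{eq:Bts}
\end{align}
\end{subequations}
For $0\le n\le M[i]$, define
\begin{subequations}\label{eq:A}
\begin{align}
A_{1;n}&=(1-D[1])^{-n}B_{1;0,n},\label{eq:A1}\\
A_{i;n}&=\sum_{t+s=n}\binom ns
\frac{D[i-1]^s\,(1-D[i-1])^t}{(1-D[i])^n}\,A_{i-1;t}\,B_{i;t,s}
\quad\{i>1\},\label{eq:Ai}
\end{align}
\end{subequations}
where the sum is restricted to $0\le t\le M[i-1]$ and $0\le s\le M_{x_i}$.
Then $L_x[n]=A_{c;n}$ for $0\le n\le M_x$.
\end{theorem}

The likelihood of the whole profile is the finite sum
\[
L=\sum_{n=0}^{M}L_\rho[n]\,\PROB\{\Xi(\rho)=n\}.
\]
The distribution of $\Xi(\rho)$ arises from that of $\xi(\rho)$ by the
substitution in~\eqref{eq:thin}, taken with $D_\rho$. For a Poisson, negative
binomial or shifted geometric root distribution (Bernoulli included), it is
therefore given by the formulas of Lemma~\ref{lm:edge}(i).

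\section{Algorithm}
The procedure below is that of~\cite{CM09}, arranged in one
traversal.\footnote{The pseudocode in~\cite{CM09} updates $D[i]$ by the factor
$D_{x_i}$. The correct factor is $G_{x_i}(0)$, as in the statement of Theorem~5
there.} Arithmetic operations and exponentiation are counted at unit cost.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}\small
\begin{tabbing}
9\quad\=\quad\=\quad\=\quad\=\kill
\>\textsc{ComputeConditionals}$(\Phi)$\\
1\>\textbf{for} each node $x$, children before parents, \textbf{do}\\
2\>\>\textbf{if} $x$ is a leaf \textbf{then}\\
3\>\>\>set $M_x\leftarrow\Phi(x)$, $D_x\leftarrow0$, and $L_x[\cdot]$ as in
Theorem~\ref{tm:main}\\
4\>\>\textbf{else}\\
5\>\>\>\textbf{for} each child $x_i$, $i=1,\dots,c$, \textbf{do}\\
6\>\>\>\>compute $\pi_i$ and $w^*_{x_i}[m|s]$ for $m,s\le M_{x_i}$ by
Lemma~\ref{lm:edge}\\
7\>\>\>\>set $M[i]\leftarrow M[i-1]+M_{x_i}$ and $D[i]\leftarrow D[i-1]\,\pi_i$\\
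8\>\>\>\>compute all $B_{i;t,s}$ by~\eqref{eq:B} and all $A_{i;n}$
by~\eqref{eq:A}\\
9\>\>\>set $M_x\leftarrow M[c]$, $D_x\leftarrow D[c]$, and
$L_x[\cdot]\leftarrow A_{c;\cdot}$
\end{tabbing}
\end{minipage}}
\end{center}

\begin{theorem}\label{tm:time}
Suppose that $T$ has $N$ nodes, height $d$, and at most $c^*$ children per node.
Then \textsc{ComputeConditionals} finds all conditional survival likelihoods in
$O(M^2d+c^*Md+N)$ time. If the children with $M_{x_i}=0$ are listed first at
every node, then it takes $O(M^2d+N)$ time.
\end{theorem}

The first bound implies the bound $O\bigl(M^2d+c^*(Md+N)\bigr)$
of~\cite[Theorem~7]{CM09}. The second matches the one stated in~\cite{CM05} for
the recurrence with subtractions.

\section{Mathematical proofs}
Two standard rules are used throughout, for random counts and for random
vectors of counts. First, generating functions multiply when independent
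variables are added. Second, consider a sum of independent terms, each with
generating function $f$. If the number of terms is independent of them and has
generating function $g$, then the sum has generating function $g(f)$.

\begin{proof}[Proof of Lemma~\ref{lm:edge}]
(i) The members of a group survive independently with probability $1-D_y$, so
the second rule gives~\eqref{eq:thin}. The substitution turns $1-v$ into
$(1-D_y)(1-v)$, and $1-qv$ into $(1-qD_y)(1-q'v)$. Insert these
in~\eqref{eq:gh}, noting that $1-q'=(1-q)/(1-qD_y)$.

(ii) The groups are independent, and requiring a survivor in a group deletes the
constant term of its factor. This gives~\eqref{eq:W}. Denote that series by
$W_s$. By~(i),
\begin{equation}\label{eq:Gminus}
G_y(v)-G_y(0)=\frac{(1-p')(1-q')v}{1-q'v}.
\end{equation}
Hence $v^s$ divides $W_s$, and $(1-q'v)W_s=(1-p')(1-q')vW_{s-1}$. Comparing the
coefficients of $v^m$ gives~\eqref{eq:w}.

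(iii) An individual at an inner node fails to survive exactly when none of its
inparalog groups at the children contains a survivor, and these groups are
independent. By~(i), $D_y<1$ implies $G_y(0)=p'<1$, so $D_x<1$ by induction
from the leaves.
\end{proof}

Now take one variable $z_\ell$ for each leaf $\ell$. A random collection with
$n_\ell$ individuals at leaf $\ell$ has the generating function
$\mathbb{E}\prod_\ell z_\ell^{n_\ell}$. Let $f_x$ be this function for the
descendants of one individual at $x$. Let $k_x$ be this function for the
individuals at the leaves of $T_x$ that have no ancestor at $x$. The constant
term of $f_x$ is $D_x$, so the descendants of an individual conditioned to
survive have the generating function
\[
u_x=\frac{f_x-D_x}{1-D_x}.
\]

For a power series $P$ in the variables of a leaf set $S$, write $\coef{P}_S$
for its coefficient at $\prod_{\ell\in S}z_\ell^{\Phi(\ell)}$. A node $x$ in the
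subscript stands for the leaves of $T_x$. The bracket is linear, and if $P$ and
$Q$ are series in the variables of disjoint sets $S$ and $S'$, then
\begin{equation}\label{eq:split}
\coef{PQ}_{S\cup S'}=\coef{P}_S\,\coef{Q}_{S'}.
\end{equation}

\begin{lemma}\label{lm:coef}
For every node $x$ and every $n\ge0$,
\begin{equation}\label{eq:coef}
L_x[n]=\coef{k_x\,u_x^{\,n}}_x.
\end{equation}
\end{lemma}
\begin{proof}
Fix $\xi(x)\ge n$. The population at the leaves of $T_x$ consists of independent
parts: one with generating function $k_x$, and one with generating function
$f_x$ for each individual at $x$. Prescribe the set of $n$ survivors. This
conditions each individual's part separately, so the parts stay independent. A
survivor contributes the factor $u_x$, and any other individual contributes the
factor $1$. The conditional generating function is thus $k_xu_x^n$. It depends
neither on $\xi(x)$ nor on the prescribed set, so averaging over both leaves it
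unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:main}]
Since $u_x$ has no constant term, every monomial of $k_xu_x^n$ has degree at
least $n$. The monomial selected in~\eqref{eq:coef} has degree $M_x$, so
$L_x[n]=0$ for $n>M_x$. The claim for a leaf holds because $\Xi(x)=\xi(x)$
there.

Let $x$ be an inner node. Using~\eqref{eq:thin}, put
\[
\varphi_i=g_{x_i}(f_{x_i})=G_{x_i}(u_{x_i}),\qquad
\chi_i=k_{x_i}\,h_{x_i}(f_{x_i})=k_{x_i}\,H_{x_i}(u_{x_i}).
\]
These series involve only the leaves of $T_{x_i}$, and $\varphi_i$ has constant
term $\pi_i$. By the two rules, $\varphi_i$ describes the descendants at those
leaves of one individual at $x$. Likewise, $\chi_i$ describes the individuals
there with no ancestor at $x$, which stem either from gains below $x_i$ or from
xenologs at $x_i$. The $c$ lineages are independent, so
\begin{equation}\label{eq:prod}
f_x=\varphi_1\dotsm\varphi_c,\qquad k_x=\chi_1\dotsm\chi_c.
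\end{equation}

Put $U_i=(\varphi_1\dotsm\varphi_i-D[i])/(1-D[i])$, and let $S_i$ be the set of
leaves in $T_{x_1},\dots,T_{x_i}$. We claim that
\begin{equation}\label{eq:AB}
B_{i;t,s}=\coef{\chi_i\,\varphi_i^{\,t}\,(\varphi_i-\pi_i)^s}_{x_i},
\qquad
A_{i;n}=\coef{\chi_1\dotsm\chi_i\,U_i^{\,n}}_{S_i}.
\end{equation}
The claim implies the theorem: by~\eqref{eq:prod}, $U_c=u_x$, and so
$A_{c;n}=\coef{k_xu_x^n}_x=L_x[n]$.

The recurrences determine their solution, so it suffices to take~\eqref{eq:AB}
as a definition for all $t,s,n\ge0$ and verify them. Neither $\varphi_i-\pi_i$
nor $U_i$ has a constant term. The degree argument above therefore gives
$B_{i;t,s}=0$ for $s>M_{x_i}$ and $A_{i;n}=0$ for $n>M[i]$.

Substituting $v=u_{x_i}$ in~\eqref{eq:W} and multiplying by $k_{x_i}$ gives
\[
\chi_i(\varphi_i-\pi_i)^s=\sum_{m\ge0}w^*_{x_i}[m|s]\;k_{x_i}u_{x_i}^m.
\]
By Lemma~\ref{lm:coef}, the bracket of this identity is~\eqref{eq:B0}. Writing
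one factor $\varphi_i$ in~\eqref{eq:AB} as $(\varphi_i-\pi_i)+\pi_i$
gives~\eqref{eq:Btop} and~\eqref{eq:Bts}. Equation~\eqref{eq:A1} holds because
$U_1=(\varphi_1-\pi_1)/(1-D[1])$. Finally, for $i>1$,
\begin{equation}\label{eq:key}
(1-D[i])\,U_i=(1-D[i-1])\,U_{i-1}\,\varphi_i+D[i-1]\,(\varphi_i-\pi_i),
\end{equation}
since both sides equal $\varphi_1\dotsm\varphi_i-D[i]$. Raise~\eqref{eq:key} to
the power $n$ and multiply by $\chi_1\dotsm\chi_i$. The right-hand side becomes
\[
\sum_{t+s=n}\binom ns D[i-1]^s(1-D[i-1])^t\,
\Bigl(\chi_1\dotsm\chi_{i-1}U_{i-1}^{\,t}\Bigr)
\Bigl(\chi_i\varphi_i^{\,t}(\varphi_i-\pi_i)^s\Bigr).
\]
The last two factors involve disjoint sets of leaves. By~\eqref{eq:split}, the
bracket of their product is $A_{i-1;t}B_{i;t,s}$, which proves~\eqref{eq:Ai}.
\end{proof}

Identity~\eqref{eq:key} is the algebraic form of a distinction made
in~\cite{CM09}: an individual surviving in the first $i$ lineages does so either
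in one of the first $i-1$, or only in the last. Here it is needed for just one
individual. The multivariate series serve only in the proof, and the algorithm
never expands them.

\begin{proof}[Proof of Theorem~\ref{tm:time}]
Correctness follows from Lemma~\ref{lm:edge} and Theorem~\ref{tm:main}. Tabulate
the factorials up to $M!$ once, so that each term of~\eqref{eq:Ai} costs $O(1)$.
Each $w^*_y[m|s]$ also costs $O(1)$: use~\eqref{eq:w} for $s>0$, and obtain
$w^*_y[m|0]$ from its predecessor by the factor $q'(\theta+m-1)/m$ or $r'/m$.
Up to a constant factor, the work for the edge $xx_i$, including the
initialization of $x_i$ if it is a leaf, is then at most
\[
(M[i]+1)(M_{x_i}+1)\le(M+1)M_{x_i}+M[i]+1.
\]
Each leaf lies below at most $d$ edges. Hence the sum of $M_y$ over the non-root
nodes is at most $Md$, and so is the sum over the inner nodes. As $M[i]\le M_x$,
the total over all edges is at most $(M+1)Md+c^*Md+N$.

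If the children with $M_{x_i}=0$ come first, then $M[i]=0$ whenever
$M_{x_i}=0$. So $M[i]\le M\cdot M_{x_i}$ for all $i$, and the total is at most
$(2M+1)Md+N$.
\end{proof}

\section{Recurrences for conserved copies}
The later recurrences of Cs\H{u}r\"os~\cite[Theorem~4]{Cs21} follow by a
rescaling. Put $K_i^{t+s}(s)=(1-\pi_i)^{-s}B_{i;t,s}$, with $B$ given
by~\eqref{eq:AB} for all $t,s\ge0$. If $\lambda>0$ on the edge $xx_i$, then
by~\eqref{eq:Gminus} the series~\eqref{eq:W} equals
$(1-\pi_i)^sv^s\bigl(\frac{1-q'}{1-q'v}\bigr)^{\theta+s}$. At a node with two
children, \eqref{eq:B} and~\eqref{eq:A} thus read
\begin{align*}
K_i^s(s)&=\sum_{m=s}^{M_{x_i}}\binom{\theta+m-1}{m-s}
(1-q')^{\theta+s}(q')^{m-s}L_{x_i}[m],\\
K_i^n(s)&=(1-\pi_i)K_i^n(s+1)+\pi_iK_i^{n-1}(s)\qquad\{s<n\},\\
L_x[n]&=\sum_{t+s=n}\binom ns
\Bigl(\frac{1-\pi_1}{1-\pi_1\pi_2}\Bigr)^t
\Bigl(\frac{\pi_1-\pi_1\pi_2}{1-\pi_1\pi_2}\Bigr)^s K_1^t(t)\,K_2^n(s).
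\end{align*}
These are Equations~(12), (14) and~(13) of~\cite{Cs21}.

\end{document}
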